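# Perpetual Fault Tolerance in Boolean Satisfiability Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta^*(r,s)$-model of a Boolean formula is a satisfying assignment from which one can survive an unending sequence of faults. Each fault flips at most $r$ bits, and the formula must then be satisfied again by flipping at most $s$ other bits. Roy (2006) showed that, for $r=s=1$, deciding whether such a model exists is NP-hard and in NEXP. He asked whether polynomial space suffices for fixed $r$ and $s$. We prove that the problem is EXP-complete for CNF formulas for every fixed $r,s\ge1$, even for $0$-valid or $1$-valid formulas. For Horn and dual-Horn formulas with $r=1$, it is in P when $s=1$ and EXP-complete for every $s\ge2$. For 2-CNF formulas, it is in P when $r\ge2$ or $s\le2$, and EXP-complete when $r=1$ and $s\ge4$. The 2-CNF case $(r,s)=(1,3)$ remains open.

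## 1. Introduction

A schedule or an allocation of resources is more useful if it can be mended cheaply when something goes wrong. Ginsberg, Parkes, and Roy (1998) formalized this for satisfiability. In the terminology of Roy (2006), a satisfying assignment is a $\delta(r,s)$-model if every *break* of at most $r$ bits has a *repair* of at most $s$ other bits that satisfies the formula again. Hebrard, Hnich, and Walsh (2004) carried the idea over to constraint satisfaction.

The repaired assignment may be fragile. A system that runs indefinitely needs a $\delta^*(r,s)$-model, from which breaks and repairs can alternate forever. The families of assignments that arise in this way were studied combinatorially by Roy and Wilson (2000) and by Luks and Roy (2005).

Roy (2006) examined fault tolerance in the six tractable classes of Schaefer (1978). His results on unending faults concern $r=s=1$. The problem is then in P for 2-CNF and affine formulas, and it is NP-hard and in NEXP for general, $0$-valid and $1$-valid formulas. He did not classify Horn formulas in this setting, and he left open whether $\delta^*(r,s)$-SAT is in PSPACE. We know of no later improvement of these bounds.

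Throughout, $r,s\ge1$ are fixed integers. We show EXP-completeness of:

- $\delta^*(r,s)$-SAT, $\delta^*(r,s)$-$0$-valid-SAT and $\delta^*(r,s)$-$1$-valid-SAT, for all $r$ and $s$;
- $\delta^*(1,s)$-Horn-SAT and $\delta^*(1,s)$-dual-Horn-SAT, for all $s\ge2$;
- $\delta^*(1,s)$-2-SAT for all $s\ge4$, even if the formula is also Horn.

We give polynomial time algorithms for:

- $\delta^*(1,1)$-Horn-SAT and $\delta^*(1,1)$-dual-Horn-SAT;
- $\delta^*(1,2)$-2-SAT, and $\delta^*(r,s)$-2-SAT whenever $r\ge2$;
- $\delta^*(r,s)$-Affine-SAT, by a direct extension of Roy's argument.

Roy's question therefore has a negative answer for every $r$ and $s$, unless PSPACE = EXP. Since P $\ne$ EXP, the two lists are separated unconditionally. The Horn algorithm contrasts with Roy's theorem that $\delta(1,1)$-Horn-SAT is NP-complete: here it is tractable to decide whether one can survive forever, but NP-hard to decide whether one can survive once.

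Our reductions start from the pebble game of Atserias and Dalmau (2008). Berkholz (2012) proved it EXP-complete, building on work of Kolaitis and Panttaja (2003). The closest results we know for unending attack and defence are those of Virgile (2024). He proves EXP-completeness of one-guard-moves eternal domination and eviction from a given position, and of eternal domination on digraphs when the guards choose their position. In our problem the repairer chooses the starting point, and the adversary may flip any variable at any time, including every auxiliary variable of a reduction.

*Organization of the paper:* Section 2 fixes notation and states Berkholz's theorem. Section 3 treats general formulas. Section 4 treats Schaefer's classes, beginning with Horn formulas because the 2-SAT reduction reuses their gadget. Section 5 lists what remains open.

## 2. Definitions and Notations

Formulas are in CNF, with tautological clauses and repeated literals deleted. A variable may occur in only one polarity. We identify an assignment with its set of true variables and write $X\oplus R$ for the result of flipping the variables of $R$ in $X$. A *model* is a satisfying assignment. A *block* is a set of variables forced to be equal by binary implications. EXP denotes deterministic time $2^{n^{O(1)}}$, and reductions are polynomial time many-one.

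**Definition 2.1** (Roy, 2006). Every model is a $\delta^0(r,s)$-model. A $\delta^k(r,s)$-model $X$ is a $\delta^{k+1}(r,s)$-model if, for every $R$ with $|R|\le r$, there is an $S$ disjoint from $R$ with $|S|\le s$ such that $X\oplus R\oplus S$ is a $\delta^k(r,s)$-model. A $\delta^*(r,s)$-model is a $\delta^k(r,s)$-model for every $k$.

**Problem ($\delta^*(r,s)$-SAT).**
**Instance:** A CNF formula $\phi$.
**Question:** Is there a $\delta^*(r,s)$-model of $\phi$?

Names such as $\delta^*(r,s)$-Horn-SAT denote restrictions on $\phi$.

**Definition 2.2.** A nonempty set $M$ of models is *stable* if, for every $X\in M$ and every $R$ with $|R|\le r$, there is an $S$ disjoint from $R$ with $|S|\le s$ and $X\oplus R\oplus S\in M$.

Every literal is true in some member of a stable set, since its variable can be broken.

**Lemma 2.1.** *A formula has a $\delta^*(r,s)$-model iff it has a stable set. The problem $\delta^*(r,s)$-SAT is in EXP.*

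*Proof.* On $n$ variables, the sets of $\delta^k(r,s)$-models decrease with $k$ and are constant from $k=2^n$ on. Their limit is empty or stable, and by induction it contains every stable set. Each set can be computed from the previous one in exponential time. ∎

**Definition 2.3.** A *$k$-strategy* for a 3-CNF formula $\Gamma$ is a nonempty family $\mathcal A$ of partial assignments, each defined on at most $k$ variables, such that:

1. no member falsifies a clause of $\Gamma$;
2. $\mathcal A$ is closed under restriction;
3. every member defined on fewer than $k$ variables extends within $\mathcal A$ to any further variable.

These are Duplicator's winning strategies in the Boolean existential $k$-pebble game.

**Theorem 2.2** (Berkholz, 2012, Theorem 9 and Lemma 11). *Given $\Gamma$ and $k$, it is EXP-hard to decide whether $\Gamma$ has a $k$-strategy.*

We may assume that $\Gamma$ has variables $1,\dots,n$ and no empty clause, and that $1\le k\le n$.

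Our reductions store a partial assignment in $k$ *slots*. A slot is either *blank* or *displays* a statement $q=b$, where $q$ is a variable of $\Gamma$ and $b\in\{0,1\}$. A configuration of the slots is *consistent* if no two statements contradict each other and no set of at most three falsifies a clause. A consistent configuration displays a partial assignment.

**Lemma 2.3.**

(a) *Suppose the displayed assignment lies in a $k$-strategy $\mathcal A$. It remains in $\mathcal A$ if one slot is blanked, or if one slot is made to display a prescribed variable with a suitably chosen value.*

(b) *Suppose that, within a nonempty family of consistent configurations, any slot can always be made to display a value for any prescribed variable without changing the other slots. Then $\Gamma$ has a $k$-strategy.*

*Proof.* For (a), the other slots display a member of $\mathcal A$ on fewer than $k$ variables. Copy the value if that member assigns the variable, and use condition 3 otherwise.

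For (b), take all restrictions of displayed assignments. A restriction to fewer than $k$ variables is witnessed by fewer than $k$ slots, so another slot can be used to extend it. ∎

## 3. Complexity of Finding $\delta^*$-models

**Theorem 3.1.** *For all fixed $r,s\ge1$, the problem $\delta^*(r,s)$-SAT is EXP-complete.*

We pass through a game in which one player names a pair of bits and the other must flip one of the two. Let $\Phi$ be a formula on pairs of variables $(y_j,z_j)$, $1\le j\le m$, and write $x_j=y_j\oplus z_j$. A nonempty set $W$ of models of $\Phi$ is *closed* if, for every $D\in W$ and every $j$, at least one of $D\oplus\{y_j\}$ and $D\oplus\{z_j\}$ is in $W$.

**Lemma 3.2.** *From $(\Gamma,k)$ one can compute in polynomial time a conjunction $\Phi$ of constraints on $O(\log n)$ variables each, satisfied by the zero assignment, with the following properties. If $\Gamma$ has a $k$-strategy, then $\Phi$ has a closed set containing the zero assignment. If $\Phi$ has a closed set, then $\Gamma$ has a $k$-strategy.*

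*Proof.* Give each slot $\lceil\log_2(n+1)\rceil$ pairs. Its bits $x_j$ spell a number $q$ in binary, and we let $b$ be the parity of its bits $y_j$. The slot displays $q=b$ if $1\le q\le n$, and is blank otherwise. Let $\Phi$ express consistency. Each constraint involves at most three slots.

Flipping $y_j$ and flipping $z_j$ produce the same $q$ and opposite values of $b$. By Lemma 2.3(a), the models displaying a member of a $k$-strategy form a closed set, and it contains zero.

Conversely, inside a closed set we can change the number $q$ of one slot bit by bit without touching the others. So Lemma 2.3(b) applies. ∎

### 3.1 The case $r\le s$

Put $w=\lfloor s/r\rfloor$. Replace each $y_j$ and each $z_j$ by the parity of its own *group* of $r+1$ variables. For each $j$, add a block $L_j$ of $w$ variables and require its value to be $x_j$. If $r\ge2$, add $r-1$ otherwise unconstrained *idle* blocks: one of size $s-(r-1)w+1$, and the others of size $w+1$.

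Let $\phi$ consist of these requirements and $\Phi$. Each constraint has $O(\log n)$ variables, so $\phi$ has a CNF of polynomial size. The zero assignment is a model.

**Lemma 3.3.** *The formula $\phi$ has a stable set iff $\Phi$ has a closed set.*

*Proof.* In a member of a stable set, break one variable of $L_j$ and one of each idle block. Completing these blocks takes $(w-1)+(s-w)=s-1$ flips. The last flip must change exactly one of $y_j,z_j$. Hence the values taken by the pairs on the stable set form a closed set.

Conversely, let $W$ be closed, and consider the models of $\phi$ whose pairs lie in $W$. Given a break, apply closedness once for each touched block $L_j$, obtaining a target $D'\in W$. Complete every touched block. In each group whose parity now differs from $D'$, flip one unbroken variable.

Charge to a touched $L_j$ its completion and any flip in the group whose target parity it changed. This is at most $w$ flips. Every other group that needs a flip contains a broken variable, to which we charge that flip. An idle block costs $w$, except that one may cost $s-(r-1)w\ge w$. At most $r$ variables were broken, so the total is at most $s$. ∎

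### 3.2 The case $r>s$

The adversary now moves faster than the repairer, so a stable set must come within distance $s$ of every assignment. We therefore define $\phi$ by listing its non-models. Most breaks will be answered with escape variables, an idea taken from the reduction of Ginsberg et al. (1998). We block the escape only along prescribed routes. Note that $r\ge2$.

The *data variables* are the pairs of $\Phi$ and one extra pair $(y_0,z_0)$. The extra pair is ignored when we say that the data satisfy $\Phi$ or lie in $W$. The *control variables* form the following disjoint sets:

- a set of $r+2s$ *escape variables*;
- *homes* $O_0,\dots,O_r$, each of size $s$;
- for each *route* $\kappa=(h,j,b,c)$, with $0\le h\le r$, $1\le j\le m$ and $b,c\in\{0,1\}$, four private sets $A,A',B,B'$ of sizes $r,\ s-1,\ r,\ s$.

To form the *$\kappa$-view* of an assignment, take the symmetric difference of $O_h$ with the set of true control variables. Add a symbol $\xi$ if $x_j\ne b$, and a symbol $\eta$ if $x_0\ne c$. One flip changes a view by at most one element.

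Starting from $P_0=\emptyset$, define $C_i=P_{i-1}\oplus R_i$ and $P_i=C_i\oplus S_i$ by the following table, where juxtaposition denotes union. Note that $|R_i|=r$ and $|S_i|=s$.

| $i$ | $R_i$ | $S_i$ | $C_i$ | $P_i$ |
|---|---|---|---|---|
| 1 | $A$ | $A'\xi$ | $A$ | $AA'\xi$ |
| 2 | $B$ | $B'$ | $AA'B\xi$ | $AA'BB'\xi$ |
| 3 | $A$ | $A'\eta$ | $A'BB'\xi$ | $BB'\xi\eta$ |
| 4 | $B$ | $B'$ | $B'\xi\eta$ | $\xi\eta$ |

An assignment $X$ is a non-model of $\phi$ exactly when one of the following holds.

- **(N1)** For some $\kappa$ and $i$, its $\kappa$-view is $C_i\oplus S$ with $|S|\le s$, $S\cap R_i=\emptyset$ and $S\ne S_i$.
- **(N2)** Its true control variables form a home, and its data violate $\Phi$.
- **(N3)** $|X|\le s$, and $X$ is none of $O_0,\dots,O_r$.

For fixed $r$ and $s$, these conditions list polynomially many subcubes. So $\phi$ has a CNF computable in polynomial time.

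Call an assignment a *station* of $\kappa$ if its $\kappa$-view is one of $P_0,\dots,P_4$. Call it an *exit of $C_i$* if that view is $C_i\oplus\{e\}$ with $e\in R_i$.

**Lemma 3.4.** *Every exit is a model and is not a station. Every station whose data satisfy $\Phi$ is a model.*

*Proof.* Since $r\ge2$, an exit has one of its sets $A,B$ partly true. This never happens at a station of any route, nor under (N2). Stations and exits contain a home, so (N3) does not apply to them.

An assignment excluded by (N1) for $\kappa$ has a true private variable of $\kappa$. For $i=1,2$ it contains $R_i$. For $i=3$ it retains part of $BB'$. For $i=4$ it retains part of $B'$, because $S\ne B'$. So a station or exit could be excluded only by its own route.

A view excluded at index $i$ agrees with $C_i$ on $R_i$, is within distance $s$ of $C_i$, and is not $P_i$. Apart from $P_i$, the station and exit views that agree with $C_i$ on $R_i$ are as follows.

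| $i$ | Views | Each differs from $C_i$ at least in |
|---|---|---|
| 1 | $P_2$, exits of $C_2$ | $A'$, $\xi$, and an element of $B$ |
| 2 | $P_3$, exits of $C_3$ | $B'$ and an element of $A$ |
| 3 | $P_0$, $P_4$, exits of $C_4$ | $A'$, one of $\xi,\eta$, and an element of $B$ |
| 4 | $P_0$, $P_1$, exits of $C_1$ | $B'$ and $\eta$ |

Every such distance is at least $s+1$. ∎

In particular, $O_0$ is a model.

**Lemma 3.5.** *If $\phi$ has a stable set, then $\Phi$ has a closed set. If $\Phi$ has a closed set containing zero, then $\phi$ has a stable set.*

*Proof.* Let $M$ be stable. A smallest member $X$ has $|X|\le r$, since otherwise breaking $r$ of its true variables leads to a smaller member. Break all of $X$. The repaired assignment has at most $s$ true variables, so by (N3) it is some $O_h$.

Let $W$ consist of the data of the members of $M$ whose control part is $O_h$. It is nonempty, and its members satisfy $\Phi$ by (N2). Given such a member and an index $j$, consider the route $(h,j,x_j,x_0)$. Its current view is $P_0$. Break $R_1,\dots,R_4$ in four successive rounds. By (N1), the $i$th repair must change the view by exactly $S_i$, and this uses all $s$ flips. At the end the control part is $O_h$ again, and the data have changed in one bit of pair $j$ and one bit of pair $0$. Thus $W$ is closed.

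Now let $W$ be closed and contain zero. Let $M$ consist of all models except the stations whose data are outside $W$. Take $X\in M$ and $|R|\le r$, and put $Y=X\oplus R$.

*Case 1: some view of $Y$ is $C_i$.* If there is an $e\in R_i\setminus R$, flip it. The result is an exit and lies in $M$. Otherwise $R=R_i$, so $X$ is a station and its data lie in $W$. Change the view by $S_i$, and when $i=1$ choose the bit of pair $j$ that keeps the data in $W$. The resulting station lies in $M$.

*Case 2: $Y=\emptyset$.* One of the $r+1$ homes is disjoint from $R$. Flip it. It lies in $M$ because $W$ contains zero.

*Case 3: neither holds.* If $Y$ has more than $s$ true escape variables, flip nothing. Otherwise at least $s$ escape variables are false and unbroken, and we flip $s$ of them. This adds $s$ to the positive distance from $Y$ to $\emptyset$, and to the positive distance from each view to each $C_i$. Either way these distances now exceed $s$, and some escape variable is true. The result is a model and not a station, so it lies in $M$. ∎

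*Proof of Theorem 3.1.* Membership in EXP is Lemma 2.1. Hardness follows from Theorem 2.2 and Lemmas 3.2, 3.3 and 3.5. ∎

## 4. Finding $\delta^*$-models for Restricted Boolean Formulas

### 4.1 Finding $\delta^*$-models for Horn-SAT and dual-Horn-SAT

Negating a variable throughout a formula preserves the existence of a stable set. Hence the complexity results of this section hold for dual-Horn formulas too.

A Horn clause is either *negative*, with no positive literal, or *definite*: an implication from a set of variables, its *body*, to one variable, its *head*. We use the standard fact that the models of a Horn formula are closed under intersection.

#### 4.1.1 Polynomial time algorithm for $\delta^*(1,1)$-Horn-SAT

Start with $T_0=\emptyset$. Suppose some definite clause has its head $t$ outside $T_{i-1}$ and at most one body variable outside $T_{i-1}$. Choose one such clause and put $T_i=T_{i-1}\cup\{t\}$. If there is such a body variable, call it the *parent* of $t$. Let $T$ be the final set, and put
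$$\mathcal T=\{T\}\cup\{T\cup\{z\}:z\notin T\}.$$
Every member of $\mathcal T$ satisfies all definite clauses.

Let $F_i$ be the graph on all variables that joins each member of $T_i$ to its parent, if it has one. A parent enters $T$ after its child or never. So $F_i$ is a rooted forest, and every vertex outside $T_i$ is a root.

**Lemma 4.1.** *Let $M$ be stable for $r=s=1$. For every $i$ and every $X\in M$:*

(a) *some matching of $F_i$ uses only vertices outside $X$ and covers $T_i\setminus X$;*

(b) *for each tree $K$ of $F_i$, some $X'\in M$ agrees with $X$ outside $K$, contains $K\cap T_i$, and satisfies $|K\setminus X'|\equiv|K\setminus X|\pmod 2$.*

*Proof.* We first show that (a) implies (b) for the same $i$. Among the members of $M$ that agree with $X$ outside $K$ and have the required parity, choose $X'$ to minimize
$$\sum_{v\in K\setminus X'}2^{-\mathrm{depth}(v)}.$$
Suppose $X'$ misses a vertex of $K\cap T_i$. Then its matching contains an edge $\{t,y\}$ of $K$, with $y$ the parent of $t$. Let $L\subseteq T_i$ be the subtree rooted at $t$. The missing vertices of $L$ other than $t$ are matched among themselves, so $|L\setminus X'|$ is odd.

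Break $y$. After the repair $y$ is present, so by (a) an even number of vertices of $L$ are missing. The repair therefore flips a vertex of $L$. This preserves the parity in $K$ and lowers the sum, a contradiction.

Now we prove (a) by induction, the case $i=0$ being trivial. Let $N$ be a matching for $X$ in $F_{i-1}$. Call a variable *exposed* if it is outside $X$ and is not covered by $N$. A variable outside $T_{i-1}$ is exposed exactly when $X$ misses an odd number of vertices of its tree. Applying (b) to each tree of $F_{i-1}$ in turn thus gives a model $X'$ whose missing variables are exactly the exposed ones.

Let $t$ be the variable added at step $i$. If it is not exposed, $N$ suffices. Otherwise $t\notin X'$, so the clause that added $t$ has a body variable $y\notin X'$. This $y$ is exposed, and it is the parent of $t$. Add $\{t,y\}$ to $N$. ∎

Define a graph $G$ on $T$ by joining distinct $t,u$ when $Z\setminus\{t,u\}$ is a model for every $Z\in\mathcal T$.

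**Theorem 4.2.** *A Horn formula has a $\delta^*(1,1)$-model iff*

(i) *every member of $\mathcal T$ is a model, and*

(ii) *$T\setminus\{t\}$ is a model for every isolated vertex $t$ of $G$.*

*Hence $\delta^*(1,1)$-Horn-SAT is in P.*

*Proof.* ($\Rightarrow$) Let $M$ be stable, and use Lemma 4.1 for the final forest. If $z\notin T$ belongs to $X\in M$, then by (a) $X$ misses an even number of vertices of the tree of $z$. Applying (b) therefore keeps $z$ present. It follows that every member of $\mathcal T$ is contained in a member of $M$, and so satisfies the negative clauses. This proves (i).

Suppose that $t\in T$ and $T\setminus\{t\}$ is not a model. It then violates a definite clause with head $t$ and body inside $T\setminus\{t\}$. Let $K$ be the tree of $t$. Since $T\cup K\in\mathcal T$, some $X\in M$ contains $T\cup K$. Break $t$. The repair must remove a body variable $u\in T$, so $X_1=X\setminus\{t,u\}$ is in $M$. By (a), $u\in K$.

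We show that $t$ and $u$ are adjacent in $G$. Let $Z\in\mathcal T$. If $Z\subseteq X$, then $Z\setminus\{t,u\}=Z\cap X_1$ is a model. Otherwise $Z=T\cup\{z\}$ with $z\notin X$, and hence $z\notin K$. Break $z$ in $X_1$. The repair cannot lie in $K\cap T$, since $K$ would then miss an odd number of vertices, all in $T$, contrary to (a). Now apply (b) to all trees other than $K$. We obtain $X_2\in M$ with $Z\cap X_2=Z\setminus\{t,u\}$, and this intersection is a model. This proves (ii).

($\Leftarrow$) Take a minimal set of edges covering the non-isolated vertices of $G$. It is a disjoint union of stars. Let $M$ consist of the assignments obtained as follows. Start from $T$, flip at most one variable outside the stars, and then delete the two ends of at most one edge in each star. By (i), (ii) and the definition of $G$, each such assignment is an intersection of models.

A break outside the stars is repaired by undoing the earlier flip outside the stars, if there was one at a different variable. For a break inside a star there are three cases.

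- If no edge of the star is deleted, delete a neighbor of the broken vertex in the star.
- If the broken vertex belongs to the deleted edge, restore the other end.
- If it is another leaf, restore the leaf of the deleted edge.

Thus $M$ is stable. Finally, $T$, $G$ and conditions (i) and (ii) can all be computed in polynomial time. ∎

#### 4.1.2 Complexity of $\delta^*(1,s)$-Horn-SAT for $s\ge2$

We build each slot from three *heavy atoms* $B,H_0,H_1$ and from *light atoms* $v,g_1,\dots,g_n$. Its *full states* are
$$\{B,H_0,H_1\},\quad\{v,H_0,H_1\},\quad\{v,H_b,g_q\},\quad\{B,H_b,g_q\},\quad\{B,v,g_q\}.$$
The state $\{v,H_b,g_q\}$ displays $q=b$. All other subsets of full states are blank.

A *local forbidden set* is a minimal set of atoms of one slot that is contained in no full state. It has between two and four atoms. A *global forbidden set* is a union of displaying states of at most three distinct slots whose statements are inconsistent. A set of atoms is *safe* if it contains no forbidden set, and *locally safe* if it contains no local one.

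**Lemma 4.3.** *If $\Gamma$ has a $k$-strategy, there is a nonempty family $\mathcal W$ of safe sets, closed under subsets, with the following property. For every $V\in\mathcal W$ and every atom $t\notin V$, there is a $U\subseteq V$ with $(V\setminus U)\cup\{t\}\in\mathcal W$. If $t$ is heavy, $U$ consists of at most one light atom. If $t$ is light, $U$ consists of one heavy atom or of at most two light atoms.*

*Proof.* Let $\mathcal W$ consist of the safe sets that display a member of the strategy. Extend the part of $V$ in the slot of $t$ to a full state $Q$, choosing $Q$ blank if the slot is blank. This is possible because each proper subset of $\{v,H_b,g_q\}$ lies in a blank full state.

If $t\in Q$, take $U=\emptyset$. Otherwise let $U$ consist of those atoms listed below that belong to $V$. Here $q'\ne q$.

| $Q$ | Added atom $\mapsto$ removed atoms |
|---|---|
| $\{B,H_0,H_1\}$ | $v\mapsto B$; $\quad g_q\mapsto H_1$ |
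| $\{v,H_0,H_1\}$ | $B\mapsto v$; $\quad g_q\mapsto H_{1-b}$ |
| $\{v,H_b,g_q\}$ | $B\mapsto v$; $\quad H_{1-b}\mapsto g_q$; $\quad g_{q'}\mapsto v,g_q$ |
| $\{B,H_b,g_q\}$ | $v\mapsto H_b$; $\quad H_{1-b}\mapsto g_q$; $\quad g_{q'}\mapsto g_q$ |
| $\{B,v,g_q\}$ | $H_b\mapsto v$; $\quad g_{q'}\mapsto g_q$ |

The new state lies in a blank full state, except when $g_q$ is added in the second row. There we are free to choose $b$, and we do so by Lemma 2.3(a). ∎

The adversary needs only three moves. Each acts on one slot and leaves the others unchanged.

- **(M1)** Add $v$ to $\{B,H_0,H_1\}$, obtaining $\{v,H_0,H_1\}$.
- **(M2)** Add $g_q$ to $\{v,H_0,H_1\}$, obtaining $\{v,H_b,g_q\}$ for some $b$.
- **(M3)** Add $H_{1-b}$ to $\{v,H_b,g_q\}$, obtaining $\{v,H_0,H_1\}$.

**Lemma 4.4.** *Give light atoms weight $1$ and heavy atoms weight $w\ge2$.*

(a) *Suppose a move applies to $V$. If $V'$ is locally safe, contains the added atom, and differs from $V$ in weight at most $w+1$, then $V'$ is an outcome of the move and the difference is exactly $w+1$.*

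(b) *Suppose a family of safe sets contains the set of all heavy atoms, and contains an outcome of every move that applies to one of its members. Then $\Gamma$ has a $k$-strategy.*

*Proof.* (a) In (M1) a heavy atom must be removed, which exhausts the allowance. It must be $B$, since $\{v,B,H_b\}$ lies in no full state. In (M2) one of $H_0,H_1$ must be removed, since $\{H_0,H_1,g_q\}$ lies in no full state. For the same reason, (M3) requires removing $H_b$ or $g_q$, and only $g_q$ is affordable.

(b) Apply (M1) to every slot. By (M3) and (M2), the members in which each slot is either $\{v,H_0,H_1\}$ or displaying satisfy Lemma 2.3(b). ∎

**Theorem 4.5.** *For every fixed $s\ge2$, $\delta^*(1,s)$-Horn-SAT is EXP-complete, even with at most nine literals per clause.*

*Proof.* Represent each light atom by a variable and each heavy atom by a block of $s$ variables. Exclude each forbidden set by a negative clause with one variable per atom.

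If $\Gamma$ has a $k$-strategy, the family $\mathcal W$ of Lemma 4.3 is stable. After a break, complete the atom concerned. If the atom was added, also remove $U$. This takes at most $s$ flips.

Conversely, let $M$ be stable. One round changes atoms of total weight at most $s+1$, where $w=s$. A round that adds a heavy atom therefore removes no heavy atom. Hence some member of $M$ contains all heavy atoms, and by local safety it contains nothing else. Lemma 4.4 now gives a $k$-strategy. ∎

### 4.2 Finding $\delta^*$-models for 2-SAT

Roy (2006) showed that the case $r=s=1$ is in P. We treat all other cases except $(1,3)$.

#### 4.2.1 Polynomial time algorithms

**Theorem 4.6.** *For fixed $r\ge2$ and $s\ge1$, $\delta^*(r,s)$-2-SAT is in P.*

*Proof.* No member of a stable set satisfies both literals of a clause, since breaking both could not be repaired. The stable sets are therefore those of the affine formula that demands exactly one true literal in each clause. Apply Theorem 4.11 below. ∎

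**Theorem 4.7.** *The problem $\delta^*(1,2)$-2-SAT is in P.*

*Proof.* A round flips at most three variables. Since $r=1$, variable-disjoint parts of the formula can be treated separately, by taking projections and products of stable sets. So assume the formula is connected.

Reject if there is an empty or unit clause, or if the implication graph has a path from a literal to its negation. Contract each strongly connected component to one literal, weighted by its size. Implication now gives a strict partial order $<$.

Reject if a chain has weight greater than three. Indeed, in a model where its least literal is true, breaking its greatest literal forces the whole chain to flip. If only one contracted variable remains, accept.

Otherwise every literal is comparable with another. Call a literal *low* if it is minimal, and *middle* if it is neither minimal nor maximal. Each variable has one low literal or two middle literals. Low literals have weight at most two. Middle literals have weight one and are pairwise incomparable. The constraints are thus *conflicts* $\neg a\vee\neg a'$ between low literals, and implications $a<b$ from low to middle literals.

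For a middle literal $b$, the low literals below $b$ and those below $\neg b$ form two nonempty sets, and each member of one conflicts with each member of the other. Hence the conflict graph is connected.

We claim that a stable set exists iff one of the following holds:

- **(A)** all weights are one, and each low literal lies below at most one middle literal;
- **(B)** exactly one low literal has weight two, and there are no middle literals.

In either case, the models with at most one true low literal form a stable set. If a break makes a low literal true, complete its block, falsify the previously true low literal, and satisfy the middle literal above the new one. Including the break, this takes at most three flips. If a break makes a low literal false, complete its block. If it flips a middle literal, falsify the true low literal, if there is one.

For necessity, let $M$ be stable, and first suppose that a low literal $h$ has weight two. Then no member of $M$ satisfies both $h$ and another low literal $a$. Otherwise choose such a member and such an $a$ as close to $h$ as possible in the conflict graph. Their distance is at least two. Break the next literal $a'$ on a shortest path from $a$ to $h$. Both $a'$ and $a$ flip, so $h$ stays true, contradicting the choice of $a$.

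Take a member in which $h$ is true. Making a second low literal of weight two true would take four flips. If a middle literal exists, choose a false one $b$ and a low $a<b$. Breaking $a$ would flip $a$, $b$ and $h$, again at least four variables. So (B) holds.

Now suppose all weights are one, and that $a<b_1,b_2$ for distinct middle literals $b_1,b_2$. They involve distinct variables, as $a$ does not imply $\neg a$. Choose low literals $a_i<\neg b_i$. If $a_1$ were true and $b_2$ false in a member of $M$, breaking $a$ would flip $a,a_1,b_1,b_2$. Thus $a_1\to b_2$ holds on $M$, and likewise $a_2\to b_1$. In a member with $a_1$ true, the values of $(a_1,a_2,b_1,b_2)$ are therefore $(1,0,0,1)$. Breaking $a_2$ forces $(0,1,1,0)$, which takes four flips. So (A) holds.

All these tests take polynomial time. ∎

#### 4.2.2 Complexity of $\delta^*(1,s)$-2-SAT for $s\ge4$

Binary clauses cannot exclude the forbidden sets of Section 4.1.2 directly. Instead, we let the adversary verify a forbidden set one atom at a time. Roy (2006) used implications to exhaust the repair budget in a single round. Here the budget must be exhausted in every round of an honest verification.

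We use the following *tokens*:

- the atoms;
- a *proxy* $\hat t$ for each heavy atom $t$, where for a light atom we put $\hat t=t$;
- a token $z$;
- for each global forbidden set $F=\{t_1,\dots,t_m\}$, *checkers* $c_{F,2},\dots,c_{F,m}$, where we put $c_{F,1}=\hat t_1$.

Heavy atoms have weight two, and all other tokens have weight one. There are six types of *request*.

| Type | For each | Must be present | Must be absent | Budget |
|---|---|---|---|---|
| 1 | atom $t$ | $t$ | | 3 |
| 2 | heavy atom $t$ | $\hat t$ | $t$ | 3 |
| 3 | | $z$ | | 2 |
| 4 | local $F$ | | all $\hat t$ with $t\in F$ | $\lvert F\rvert-1$ |
| 5 | global $F$ and $2\le i\le m$ | $c_{F,i}$ | $c_{F,i-1}$, $\hat t_i$ | 3 |
| 6 | global $F$ | | $c_{F,m}$, $z$ | 1 |

A nonempty family $\mathcal N$ of token sets is *responsive* if, for every $X\in\mathcal N$ and every request, some $X'\in\mathcal N$ satisfies the request and differs from $X$ in weight at most its budget.

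**Lemma 4.8.** *If a responsive family exists, then $\Gamma$ has a $k$-strategy. If $\Gamma$ has a $k$-strategy, there is a responsive family closed under subsets.*

*Proof.* Let $\mathcal N$ be responsive, and suppose a member contains a forbidden set $F$. Issue a request of type 2 for each heavy $t\in F$ whose proxy is absent. Each exhausts its budget, so nothing else changes. Now all $\hat t$ with $t\in F$ are present.

If $F$ is local, its request of type 4 cannot be served. If $F$ is global and $z$ is present, take the largest $i$ with $c_{F,i}$ present, and issue the requests of type 5 for $i+1,\dots,m$. Each exhausts its budget, and then the request of type 6 cannot be served. So the atoms of every member form a locally safe set, and they form a safe set whenever $z$ is present.

Requests of type 1 for the missing heavy atoms lead to a member that contains them all. If $z$ is absent, request it, which cannot remove a heavy atom. By local safety, no light atom is then present. By Lemma 4.4(a) with $w=2$, requests of type 1 carry out (M1)–(M3) and exhaust their budgets, so they preserve $z$. Lemma 4.4(b), applied to the atom sets of the members containing $z$, gives a $k$-strategy.

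For the converse, take $\mathcal W$ from Lemma 4.3. Put a token set $X$ in $\mathcal N$ if, for some $V\in\mathcal W$, its tokens can *own* pairwise disjoint subsets of $V\cup\{z\}$ under these rules:

- an atom $t$ or its proxy owns $\{t\}$;
- $z$ owns $\{z\}$;
- a checker $c_{F,i}$ with $i\ge2$ owns either $\{t_1,\dots,t_i\}$ or $\{z\}$.

This family contains $\emptyset$ and is closed under subsets. We serve a request that is not already satisfied as follows. An instruction to remove an owner is ignored if there is none.

*Types 1 and 2.* The required token is absent, because a heavy atom and its proxy are never both present. If $t\in V$, replace the owner of $t$ by the required token. At most one of these two tokens is heavy, so the cost is at most three. If $t\notin V$, replace $V$ by $(V\setminus U)\cup\{t\}$ as in Lemma 4.3, remove the owners of the atoms of $U$, and add the required token. An owner weighs no more than any atom it owns, so the cost is again at most three.

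*Type 3.* Replace the owner of $z$ by $z$.

*Type 4.* Since $F\not\subseteq V$, some $\hat t$ with $t\in F$ is already absent. Remove the others.

*Type 5.* There are three cases, each of cost at most three.

- If $c_{F,i}$ is present, just remove $c_{F,i-1}$ and $\hat t_i$.
- If it is absent and both of these are present, replace them by $c_{F,i}$. It owns $\{z\}$ if $c_{F,i-1}$ did, and $\{t_1,\dots,t_i\}$ otherwise.
- If it is absent and at most one of them is present, remove that one and the owner of $z$. Add $c_{F,i}$ as the owner of $\{z\}$.

*Type 6.* Since $F\not\subseteq V$, the checker $c_{F,m}$ can only own $\{z\}$. So only one of $c_{F,m}$ and $z$ is present. Remove it. ∎

**Theorem 4.9.** *For every fixed $s\ge4$, $\delta^*(1,s)$-2-SAT is EXP-complete, even for formulas that are also Horn.*

*Proof.* Represent each token by a block whose size is its weight. Add *toggle* variables $\tau_1,\dots,\tau_{s-2}$. For each request $\rho$, with budget $\beta\in\{1,2,3\}$, and each $\sigma\in\{0,1\}^{s-1-\beta}$, add a *selector* variable $a_{\rho,\sigma}$.

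Add $\neg a\vee\neg a'$ for every two distinct selectors. Let $a_{\rho,\sigma}$ imply each literal demanded by $\rho$, and each literal $\tau_j=\sigma_j$ with $j\le s-1-\beta$. All clauses are binary and Horn, and there are polynomially many.

Suppose $M$ is stable. We claim that the token sets of its members with a true selector form a responsive family. Such members exist. Take one, and a request $\rho$ that it does not satisfy. Choose $\sigma$ to disagree with the current toggles in every position. The selector $a_{\rho,\sigma}$ is false, and we break it. The repair must switch off the old selector and flip $s-1-\beta$ toggles. It therefore satisfies $\rho$ with at most $\beta$ further flips, as claimed.

Conversely, let $\mathcal N$ be responsive and closed under subsets, and take all models whose token set lies in $\mathcal N$. A break that switches a selector on is repaired with at most $1+(s-1-\beta)+\beta=s$ flips. A break that switches one off needs no repair. After any other break, switch off the current selector, if there is one, and continue as follows.

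- A broken toggle needs nothing more.
- If the break belongs to a present token, remove that token.
- If it belongs to an absent token, serve a request that demands its presence. Every token has such a request, and at most two more flips are needed.

These models therefore form a stable set. Lemma 4.8 completes the reduction. ∎

### 4.3 Finding $\delta^*$-models for $0$-valid and $1$-valid formulas

**Theorem 4.10.** *For all fixed $r,s\ge1$, the problems $\delta^*(r,s)$-$0$-valid-SAT and $\delta^*(r,s)$-$1$-valid-SAT are EXP-complete.*

*Proof.* Each formula of Section 3 comes with a known model: zero when $r\le s$, and $O_0$ when $r>s$. Negate variables so that this model becomes all zeros or all ones. ∎

### 4.4 Finding $\delta^*$-models for Affine-SAT

An affine formula is a system of linear equations over the two-element field. The following is Roy's argument for $r=s=1$, applied to general parameters.

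**Theorem 4.11.** *For all fixed $r,s\ge1$, $\delta^*(r,s)$-Affine-SAT is in P.*

*Proof.* For a model $X$, the assignment $X\oplus R\oplus S$ is a model iff $R\oplus S$ solves the homogeneous system. This does not depend on $X$. So a stable set exists iff the system is solvable and every break $R$ has such a repair $S$. There are polynomially many pairs $(R,S)$ to test. ∎

## 5. Future Work

Two gaps remain within Schaefer's classes: $\delta^*(1,3)$-2-SAT, and Horn and dual-Horn formulas with $r\ge2$. Our formulas for $r=s=1$ have clauses of logarithmic length, and it would be interesting to know whether three literals per clause suffice. We have also not addressed Roy's separate question on the one-round problem $\delta(r,s)$-SAT when $r$ and $s$ are part of the input.
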